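# Efficiency versus asymptotic unbiasedness for delta sequence density estimators

Claude

*Autonomous unpublished manuscript*

A density in a Sobolev ball of order $s>0$ on the $d$-dimensional torus is estimated by a delta sequence, with mean integrated square error as the risk. It is shown that the best asymptotic constant for such estimators is compatible with asymptotic unbiasedness for all continuous densities if and only if $d\le 2$. Bounding the $L^1$ norm of the sequence by $A$ multiplies the required sample size, asymptotically, by a factor $R_d(A)$. As $A\to\infty$, $R_d(A)-1$ has exact order $\exp(-3\pi^2A/(4s))$ for $d=3$ and $A^{-6/(d-3)}$ for $d\ge4$. For fixed $s$ and $d\to\infty$, the exponential growth rate of $R_d(e^{ad})$ is found explicitly. The factor $R_d((\gamma\log d)^{d/2})$ tends to infinity if $\gamma<e/(2\pi)$ and to one if $\gamma>e/(2\pi)$.

## 1. Introduction.

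Walter and Blum (1979) studied density estimators of the form $n^{-1}\sum_i\delta_m(x,X_i)$. They proved, under mild side conditions, that such an estimator is asymptotically unbiased for continuous densities exactly when the $L^1$ norms of the $\delta_m$ are bounded. Their fastest example, the Dirichlet sequence, fails this test, and they conjectured that its rates are incompatible with bounded norms.

As far as rates are concerned there is no conflict. Integrable kernels whose Fourier transforms equal one near the origin have both properties; see Devroye (1992), Politis and Romano (1999), and Chacón, Montanero and Nogales (2007). In this paper we ask whether the conflict is real for *constants*. How many observations are lost by requiring the $L^1$ norm to be at most $A$?

Without that requirement, the best constant over a Sobolev ball comes from the filter of Pinsker (1980), which Efroimovich and Pinsker (1982) applied to densities. Watson and Leadbetter (1963) and Davis (1977) had studied optimal and nonintegrable kernels for a given density. McDonald (2017) considered minimax rates in growing dimension. We know of no earlier work on the minimax constant as a function of the $L^1$ bound.

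We treat Sobolev balls on the torus under integrated square error, and our sequences need not be of convolution type. Section 3 reduces the question to an extremal problem and finds the order of the loss in each dimension. Section 4 finds its exact exponent and a sharp threshold when first $n$ and then $d$ tends to infinity. Section 5 shows that efficiency excludes asymptotic unbiasedness precisely when $d\ge3$.

Two ideas are borrowed. Pinsker's filter has the edge singularity of a Riesz mean of order one, so the dimension three reflects the critical index $(d-1)/2$ of Bochner (1936). The use of Mellin transforms and harmonic measure in a strip for a radial Fourier problem is a device we recall from 2026 work of OpenAI on the Cohn–Elkies sphere packing bound. No result of that work is needed here.

## 2. Delta sequences of bounded norm.

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and fix $s,L>0$. Let $\Theta$ be the set of densities on $\mathbb T^d$ whose Fourier coefficients satisfy $\sum_j|j|^{2s}|f_j|^2\le L$. If $X_1,\dots,X_n$ are i.i.d. with density $f$, a bounded measurable real function $\delta$ on $\mathbb T^d\times\mathbb T^d$ gives the estimator $\hat f_n(x)=n^{-1}\sum_i\delta(x,X_i)$. Write
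$$Q_n(\delta,f)=E\int(\hat f_n-f)^2,\qquad Q_n(\delta)=\sup_{f\in\Theta}Q_n(\delta,f).$$

**Definition 1.** The *norm* of $\delta$ is $\sup_x\int|\delta(x,t)|\,dt$. For $1<A\le\infty$, let $r_n(A)$ be the infimum of $Q_n(\delta)$ over all $\delta$ of norm at most $A$. A sequence $\{\delta_n\}$ is *efficient* if $Q_n(\delta_n)/r_n(\infty)\to1$.

A sequence that is asymptotically minimax among all estimators is in particular efficient. On $\mathbb R^d$ we put $\hat K(\xi)=\int K(x)e^{-2\pi i\xi\cdot x}dx$.

**Definition 2.** A real $K\in L^2(\mathbb R^d)$ is *feasible* if $|1-\hat K(\xi)|\le|\xi|^s$ a.e. Let
$$V(A)=\inf\{\|K\|_2^2:\ K\text{ feasible},\ \|K\|_1\le A\},\qquad R_d(A)=V(A)/V(\infty).$$

Dilating $\hat K$ does not change $\|K\|_1$. Hence
$$|1-\hat K(\xi)|\le\beta|\xi|^s\ \text{ and }\ \|K\|_1\le A\quad\text{imply}\quad V(A)\le\beta^{d/s}\|K\|_2^2.\tag{1}$$

**Examples.**

(i) *Periodized kernels.* Let $K$ be feasible, with $\hat K$ continuous and compactly supported. Then
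$$\delta(x,t)=\sum_j\hat K(hj)e^{2\pi ij\cdot(x-t)}$$
is a delta sequence as $h\to0$, of norm at most $\|K\|_1$. By Parseval's identity and convergence of Riemann sums,
$$Q_n(\delta)\le(1+o(1))\frac{\|K\|_2^2}{nh^d}+Lh^{2s}.\tag{2}$$

(ii) *Pinsker's kernel.* Let $\hat K_*(\xi)=k_*(|\xi|)$, where $k_*(\rho)=(1-\rho^s)_+$. Every feasible $K$ has $\operatorname{Re}\hat K\ge\hat K_*$ on the unit ball, and so
$$\|K\|_2^2\ge\|K_*\|_2^2+\|K-K_*\|_2^2.\tag{3}$$
Thus $V(\infty)=\|K_*\|_2^2$.

(iii) *Kernels of norm close to one.* Start from a probability density $K$ with $\hat K\in C_c^\infty$. For $m=1,\dots,\lceil s\rceil$ in turn, replace $\hat K(\xi)$ by
$$\frac{\hat K(\xi)-\lambda^{-m}\hat K(\lambda\xi)}{1-\lambda^{-m}}.$$
This removes the Taylor terms of degree $m$ and multiplies the $L^1$ norm by at most $(1+\lambda^{-m})/(1-\lambda^{-m})$. Taking $\lambda$ large and dilating, we obtain a feasible $K_0$ with $\hat K_0\in C_c^\infty$ and $\|K_0\|_1\le1+\eta$, for any given $\eta>0$.

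**Note.** By (iii), $V$ is finite on $(1,\infty)$. It is convex, hence continuous there. Its value is unchanged if $\hat K$ is required to have compact support. Indeed, if $K$ is feasible and $\|K\|_1\le A'<A$, replace $\hat K(\xi)$ by $\hat K(\xi)\hat K_0(\varepsilon\xi)$. The $L^1$ and $L^2$ norms grow by a factor of at most $1+\eta$, and the dilation in (1) applies with $\beta=1+A\varepsilon^s$. Now let $\varepsilon,\eta\to0$ and $A'\to A$.

## 3. Mean square constants in a fixed dimension.

In this section constants may depend on $d$, $s$ and $L$.

**Theorem 1.** *For $1<A\le\infty$, as $n\to\infty$,*
$$r_n(A)\sim\min_{h>0}\Big\{\frac{V(A)}{nh^d}+Lh^{2s}\Big\}=c_0\Big(\frac{V(A)}n\Big)^{2s/(2s+d)},$$
*where $c_0$ does not depend on $A$.*

Thus $R_d(A)$ is the limiting ratio of the sample sizes that give equal risk with and without the bound $A$.

The upper estimate follows from (2), using the Note if $A<\infty$ and $K_*$ if $A=\infty$.

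For the lower estimate we first average over translations. Let $\delta^y(x,t)=\delta(x+y,t+y)$ and $\bar\delta=\int\delta^y\,dy$. Then $\bar\delta$ is a function of $x-t$, its norm is at most that of $\delta$, and $Q_n(\delta^y)=Q_n(\delta)$. Also
$$\int Q_n(\delta^y,f)\,dy=Q_n(\bar\delta,f)+\int E\Big\|\frac1n\sum_i(\delta^y-\bar\delta)(\cdot,X_i)\Big\|_2^2dy.$$
The cross terms in the last square have nonnegative expectation. Dropping them gives
$$Q_n(\delta)\ge Q_n(\bar\delta)+\frac1n\iint(\delta-\bar\delta)^2.\tag{4}$$

Let $h=h_n$ be the minimizer in the theorem. Then $1/(nh^d)=\mu h^{2s}$ for a constant $\mu$, and $\mu V(A)\beta^{-d/s}+L\beta^2$ has its unique minimum at $\beta=1$. Suppose that $\delta_n$ has norm at most $A$ and that $Q_n(\bar\delta_n)/h^{2s}\to r<\infty$ along a subsequence.

Let $\lambda_j$ be the Fourier coefficients of $\bar\delta_n$. Set $K_n(y)=h^d\bar\delta_n(hy)$ on the centered cube of side $1/h$, and $K_n=0$ elsewhere. Then $\|K_n\|_1\le A$ and $\|K_n\|_2^2=h^d\sum|\lambda_j|^2$, while
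$$Q_n(\bar\delta_n,f)=\sum_j|1-\lambda_j|^2|f_j|^2+\frac1n\sum_j|\lambda_j|^2(1-|f_j|^2).\tag{5}$$
The choice $f=1$ shows that $\lambda_0\to1$ and that $\|K_n\|_2$ is bounded. Along a further subsequence, $\|K_n\|_2^2\to v\le r/\mu$ and $K_n\to K$ weakly in $L^2$. The limit has $\|K\|_1\le A$ and $\|K\|_2^2\le v$.

The step functions $\xi\mapsto\lambda_{\lfloor\xi/h\rfloor}$ converge weakly to $\hat K$. To see this, note that they are bounded in $L^2$ and that $\int K_n\psi=h^d\sum_j\lambda_j\overline{\hat\psi(hj)}$ for real $\psi\in C_c^\infty$ and small $h$.

Define $\beta\ge0$ by $L\beta^2=r-\mu v$. For large $|j|$ the function $1+(2L)^{1/2}|j|^{-s}\cos(2\pi j\cdot x)$ belongs to $\Theta$. Substituting it in (5) gives
$$|1-\lambda_j|\le(\beta+o(1))|hj|^s,$$
uniformly for $hj$ in a compact set that excludes $0$. Hence $|1-\hat K(\xi)|\le\beta|\xi|^s$, and $\beta>0$ because $\hat K\in L^2$. By (1),
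$$r=\mu v+L\beta^2\ge\mu V(A)\beta^{-d/s}+L\beta^2\ge\mu V(A)+L.\tag{6}$$
Together with (4), this proves the theorem.

**Theorem 2.** *If $d\le2$, then $R_d(A)=1$ for all large $A$. Otherwise, as $A\to\infty$,*
$$R_d(A)-1\asymp\begin{cases}\exp\big(-3\pi^2A/(4s)\big),&d=3,\\ A^{-6/(d-3)},&d\ge4.\end{cases}$$

We begin with the tail of $K_*$. The transform of $(1-|\xi|^2)_+^m$ is $m!\,\pi^{-m}|x|^{-d/2-m}J_{d/2+m}(2\pi|x|)$ ([9], Chapter IV, Theorem 4.15). Taylor expansion at $|\xi|=1$ gives
$$\hat K_*(\xi)=\sum_{m=1}^{d+1}c_m(1-|\xi|^2)_+^m-|\xi|^s\chi(\xi)+g(\xi),\qquad c_1=s/2,$$
where $\chi$ is a smooth cutoff at the origin and $g\in C_c^{d+1}$. The last two terms have transforms $O(|x|^{-d-s})$ and $O(|x|^{-d-1})$. The asymptotic series of the Bessel functions now yields
$$K_*(x)=\sum_{m=0}^{d}a_m|x|^{-\frac{d+3}2-m}\cos(2\pi|x|-\theta_m)+O\big(|x|^{-d-\min(s,1)}\big),\qquad a_0=\frac{s}{2\pi^2}.\tag{7}$$
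Thus $K_*\in L^1$ exactly when $d\le2$, which gives the first assertion. For $I(S)=\int_{|x|\le S}|K_*|$ we obtain
$$I(S)=\frac{4s}{\pi^2}\log S+O(1)\quad(d=3),\qquad I(S)\asymp S^{(d-3)/2}\quad(d\ge4).\tag{8}$$

If $\|K\|_1\le A$, then $I(S)\le A+CS^{d/2}\|K-K_*\|_2$. By (3),
$$V(A)-V(\infty)\ge cS^{-d}(I(S)-A)_+^2.$$
Choose $S$ with $I(S)=A+1$ if $d=3$, and with $I(S)=2A$ if $d\ge4$. The right side is then of order $S^{-3}$, and (8) gives the lower bounds.

For the upper bounds put $\varepsilon=1/S$. Let $Y$ be a random variable with an even $C^\infty$ density supported in $[-1,1]$. Set $Z=(1+\varepsilon Y)^{-1/s}$ and $K(x)=E[Z^dK_*(Zx)]$. Then
$$0\le1-\hat K(\xi)=E\min\{1,(1+\varepsilon Y)|\xi|^s\}\le|\xi|^s,$$
so $K$ is feasible. The functions $\hat K$ and $\hat K_*$ agree outside a shell of width $O(\varepsilon)$ about the unit sphere, and both are $O(\varepsilon)$ in the shell. Therefore $\|K\|_2^2-\|K_*\|_2^2\le CS^{-3}$. By (3), $\int_{|x|\le S}|K|\le I(S)+CS^{(d-3)/2}$.

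For $|x|>S$, insert (7) in the definition of $K$. The density of $Z$ is supported on an interval of length $O(\varepsilon)$ and has $m$th derivative $O(\varepsilon^{-1-m})$. Integrating each oscillating term by parts $d$ times gives
$$|K(x)|\le C|x|^{-(d+3)/2}(S/|x|)^d+C|x|^{-d-\min(s,1)}.$$
It follows that $\|K\|_1\le I(S)+CS^{(d-3)/2}$. By (8) this is at most $A$ when $S$ is a small multiple of $\exp(\pi^2A/(4s))$ for $d=3$, or of $A^{2/(d-3)}$ for $d\ge4$. The proof is complete.

## 4. Sample size ratios in high dimension.

Theorem 2 does not say how large $A$ must be before the loss becomes small. To describe this, define the even function
$$\varphi(t)=\frac12\int_0^{|t|}\operatorname{arccot}u\,du=\frac{|t|}2\operatorname{arccot}|t|+\frac14\log(1+t^2).$$
For $a>0$ let $T=T(a)>0$ solve $\varphi(T)=a$, and put
$$\Lambda(a)=2\int_T^\infty\frac{\operatorname{arccot}t}{e^{2\pi t}-1}\,dt=\int_{-\infty}^\infty(\varphi(t)-a)_+\frac{\pi\,dt}{\sinh^2\pi t}.$$
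The two integrals agree by integration by parts. As $a\to\infty$,
$$T\sim e^{2a-1},\qquad\Lambda(a)\sim\frac{e^{-2\pi T}}{\pi T}.\tag{9}$$

**Theorem 3.** *Fix $s>0$ and let $d\to\infty$.*

(i) *If $d^{-1}\log A_d\to a\in(0,\infty)$, then $d^{-1}\log R_d(A_d)\to\Lambda(a)$.*

(ii) *Let $A_d=(\gamma\log d)^{d/2}$. If $\gamma>e/(2\pi)$, then $R_d(A_d)\to1$. If $0<\gamma<e/(2\pi)$, then*
$$\log R_d(A_d)=d^{\,1-2\pi\gamma/e+o(1)}.$$

The proof rests on a lower and an upper estimate, for which we need some preparation. For radial functions $K(x)$ and $k(|\xi|)$ write
$$M(w)=\int_0^\infty k(\rho)\rho^{w-1}d\rho,\qquad N(w)=\int K(x)|x|^{-w}dx,$$
$$G(w)=\frac{\pi^{-w}\,\Gamma(1+w/2)\,\Gamma(d/2)}{\Gamma((d-w)/2)}.$$
Suppose that $K\in L^1$, that $k(|\cdot|)\in L^2$, and that both integrals converge absolutely on a line $\operatorname{Re}w=\sigma\in(0,d)$. Then
$$\hat K=k(|\cdot|)\quad\text{if and only if}\quad wM(w)=G(w)N(w)\ \text{ on that line}.\tag{10}$$
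Indeed, by uniqueness for Laplace transforms, the first statement is equivalent to
$$\int K(x)e^{-\pi u|x|^2}dx=u^{-d/2}\int k(|\xi|)e^{-\pi|\xi|^2/u}d\xi\qquad(u>0).$$
Integrating against $u^{w/2-1}du$ gives the second statement, and this step is reversible by uniqueness for Mellin transforms.

Stirling's formula states that $|\Gamma(z)|\asymp|z|^{\operatorname{Re}z-1/2}e^{-\operatorname{Re}z-\operatorname{Im}z\,\arg z}$, uniformly for $\operatorname{Re}z\ge1/2$. For $|\sigma|\le1$ and $D=d$ it gives
$$\log|G(\sigma+iDt)|=-d\varphi(t)+O\big(\log(d(2+|t|))\big).\tag{11}$$
Since $0\le t\varphi'(t)\le1/2$, the same estimate holds whenever $D=d+O(1)$.

Finally, the Poisson kernel for the left edge of the strip $0<\operatorname{Re}z<1/2$ is
$$P_x(t)=\operatorname{Re}\cot\pi(x+it)=\frac{\sin2\pi x}{\cosh2\pi t-\cos2\pi x}.$$
Its integral is $1-2x$, and the right edge has harmonic measure $2x$.

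In the next two propositions, $a_0>0$ and $0<\eta<1$ are fixed. The constants, and the meaning of "large $d$", depend only on $s$, $a_0$ and $\eta$.

**Proposition 1.** *For large $d$ and all $a\ge a_0$,*
$$\log R_d(e^{ad})\ge(1-\eta)\,d\Lambda(a)-C\log d.$$

Let $K$ be feasible with $\|K\|_1\le e^{ad}$. Averaging over rotations, we may suppose that $K$ is radial, with $\hat K=k(|\cdot|)$. Define $q\ge1$ by $q^d=\|K\|_2^2/\|K_*\|_2^2$, so that $\int_0^\infty k^2\rho^{d-1}d\rho\le q^d$. We must bound $d\log q$ from below, and may assume $q\le e^{\Lambda(a_0)}$.

Put $D=d-2$ and $F(w)=wM(w)/(1+w)$. We use the representation
$$M(w)=\frac1w+\int_0^1(k-1)\rho^{w-1}d\rho+\int_1^\infty k\rho^{w-1}d\rho.$$
On $0\le\operatorname{Re}w\le D/2$ the first integral has modulus at most $1/s$. The second has modulus at most $q^{d/2}$, by Schwarz's inequality. So $F$ is analytic on this closed strip and $|F|\le Cq^{d/2}$ there.

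On the imaginary axis, splitting the second integral at $q$ bounds it by $\int_1^q(1+\rho^s)\rho^{-1}d\rho+1\le C$. Thus $|F|\le C$ on that axis. By (10) and continuity we also have $|F|\le e^{ad}|G|$ there. With $b=(\varphi-a)_+$, these two bounds and (11) give
$$\log|F(iDt)|\le-d\,b(t)+C\log(d(2+|t|)).$$
Since $\log|F|$ is subharmonic and bounded above,
$$\log|F(D(x+it))|\le-d\,(P_x*b)(t)+xd\log q+C\log(d(2+|t|)).\tag{12}$$
Here $(P_x*b)(t)\ge(P_x*b)(0)$, because $P_x$ decreases and $b$ increases with $|t|$.

Fix a nonzero $\chi\ge0$ in $C_c^\infty(1,2)$. Feasibility gives $k(\rho)\ge1-\rho^s$. Parseval's identity on the line $w=D(x+it)$ therefore gives
$$\frac cd\le\int k(e^{-y/d})\chi(y)\,dy=\frac D{2\pi}\int M(w)\Big\{\int\chi(y)e^{wy/d}dy\Big\}dt.$$
The expression in braces decreases faster than every power of $|t|$, uniformly in $d$. Also $|M|\le2|F|$ once $Dx\ge1$. Inserting (12), we find
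$$xd\log q\ge d\,(P_x*b)(0)-C\log d.$$
For a small fixed $x$ we have $P_x(t)/x\ge(1-\eta)\pi/\sinh^2\pi t$ for all $|t|\ge T(a_0)$. Then $(P_x*b)(0)/x\ge(1-\eta)\Lambda(a)$, and the proposition follows.

**Proposition 2.** *For large $d$, all $a\ge a_0$ and all $0<\theta\le T(a)/4$,*
$$\log R_d\big(d^Ce^{(d+C)a}\big)\le\big\{(1+\eta)d+C+Cd\,\theta e^{2\pi\theta}\big\}\Lambda(a)+\frac C\theta.$$

The Mellin transform of $k_*$ is $M_*(w)=s/(w(w+s))$. We shall multiply it by a factor that makes (12) nearly exact. Write $\Lambda=\Lambda(a)\le\Lambda(a_0)$, let now $b=(1+\eta)(\varphi-a)_+$, and define
$$\Psi(z)=-\int_{-\infty}^\infty\frac{b(u)\sin2\pi z}{\cosh2\pi u-\cos2\pi z}\,du.$$
This function is analytic for $0<\operatorname{Re}z<1$ and also for $|\operatorname{Im}z|<T$. It is real on the real axis, with $\Psi(0)=0$ and $\Psi'(0)=-(1+\eta)\Lambda$. The kernel multiplying $b(u)$ is the average of the two functions $\cot\pi(z\pm iu)$. Hence
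$$\operatorname{Re}\Psi(x+it)=-(P_x*b)(t)\le0\qquad(0<x\le1/2),\tag{13}$$
and this real part vanishes at $x=1/2$.

For $|\operatorname{Im}z|\le T/2$ and $|u|\ge T$, the denominator has modulus at least $\frac34(\cosh2\pi u-1)$. So $|\Psi(z)|\le C\Lambda e^{2\pi|\operatorname{Im}z|}$ there, and Cauchy's estimate gives
$$|\Psi''(z)|\le C\Lambda e^{2\pi|\operatorname{Im}z|}\qquad(|\operatorname{Im}z|\le T/4).\tag{14}$$

Put $D=d+2s+2$ and $U(w)=D\,\Psi((w+s+1)/D)$. Let $\ell$ be the affine function that agrees with $U$ at $0$ and $-s$. Its coefficients are real, and (14) gives
$$\ell(0)=O(\Lambda),\qquad\ell'=-(1+\eta)\Lambda+O(\Lambda/d).$$
The function $H=e^{U-\ell}$ is analytic and bounded on $-s-1<\operatorname{Re}w\le d/2$, and $H(0)=H(-s)=1$. Define the real function
$$k(\rho)=\frac1{2\pi i}\int_{\operatorname{Re}w=d/2}M_*(w)H(w)\rho^{-w}dw.$$
We estimate in turn its square integral, its bias, and the $L^1$ norm of the corresponding kernel.

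*Square integral.* On the line $\operatorname{Re}w=d/2$ we have $|H|=e^{-\ell(d/2)}$. By Plancherel's theorem,
$$\int_0^\infty k^2\rho^{d-1}d\rho\le e^{((1+\eta)d+C)\Lambda}\int_0^\infty k_*^2\rho^{d-1}d\rho.\tag{15}$$

*Bias.* The function $M_*(H-1)$ has no poles and is $O(|w|^{-2})$. Moving the contour to $\operatorname{Re}w=-s$ gives $|k(\rho)-k_*(\rho)|\le\epsilon\rho^s$, where
$$\epsilon=\frac1{2\pi}\int_{\operatorname{Re}w=-s}|M_*|\,|H-1|\,|dw|.$$
On this line $|H|\le C$, by (13). On the part where $|\operatorname{Im}w|\le\theta D$, the remainder formula for linear interpolation and (14) give
$$|H-1|\le C|U-\ell|\le C\Lambda e^{2\pi\theta}\,|w|\,|w+s|/d.$$
Integrating separately over this part and the rest of the line, we obtain
$$|1-k(\rho)|\le(1+\epsilon)\rho^s,\qquad\epsilon\le C\Lambda\theta e^{2\pi\theta}+\frac C{\theta d}.\tag{16}$$
Since also $k(\rho)=O(\rho^{-d/2})$, the Mellin transform of $k$ converges absolutely and equals $M_*H$ for $0<\operatorname{Re}w<d/2$.

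*Norm.* Let $\sigma=\min(s/2,1)$. On $|\operatorname{Re}w|\le\sigma$ define the analytic function
$$N(w)=\frac{sH(w)}{(w+s)G(w)}.$$
Write $(w+s+1)/D=x+it$, so that $s/D\le x\le(s+2)/D$. The function $b$ has Lipschitz constant at most $2$, and $\int|u|P_x(u)\,du=O(x\log(1/x))$. Hence
$$D\,(P_x*b)(t)\ge(d-2)\,b(t)-C\log d.$$
By (11) and (13), for large $d$,
$$\log|N(w)|\le ad-\frac{\eta d}2(\varphi(t)-a)_++C\log(d(2+|t|)).$$
For any fixed $C_1>0$ and large $d$, the middle term is at most $-C_1(\varphi(t)-a)$. Since $\varphi(t)\ge\frac14\log(1+t^2)$, a suitable $C_1$ gives
$$|N(w)|\le d^Ce^{(d+C)a}(1+t^2)^{-1}.$$

Let $\omega$ be the area of the unit sphere, and put
$$K(y)=\frac1{2\pi i\omega}\int_{\operatorname{Re}w=0}N(w)|y|^{w-d}dw.$$
Moving the contour to $\operatorname{Re}w=\pm\sigma$ shows, after increasing $C$, that
$$\omega|y|^d|K(y)|\le d^Ce^{(d+C)a}\min(|y|^\sigma,|y|^{-\sigma}).$$
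Increasing $C$ once more, we have $\|K\|_1\le d^Ce^{(d+C)a}$. Mellin inversion gives $\int K(y)|y|^{-w}dy=N(w)$ for $|\operatorname{Re}w|<\sigma$. As $GN=wM_*H$, it follows from (10) that $\hat K=k(|\cdot|)$. The proposition now follows from (15), (16) and (1), with $\beta=1+\epsilon$.

We can now prove Theorem 3. Put $a_d=d^{-1}\log A_d$. Apply Proposition 1 at $a_d$ and Proposition 2 at $a_d-\eta$, with $\eta$ small. In both parts of the theorem, $d^Ce^{(d+C)(a_d-\eta)}\le A_d$ for large $d$, and $R_d$ is nonincreasing.

For (i) take $\theta=d^{-1/2}$. Every limit point of $d^{-1}\log R_d(A_d)$ then lies between $(1-\eta)\Lambda(a)$ and $(1+\eta)\Lambda(a-\eta)$. Let $\eta\to0$.

For (ii) take $\theta=(\log d)^{1/2}$. By (9),
$$d\Lambda(a_d)=d^{\,1-2\pi\gamma/e+o(1)},\qquad\log R_d(A_d)\le d^{\,1-2\pi\gamma e^{-1-2\eta}+o(1)}+o(1).$$
If $\gamma>e/(2\pi)$ and $\eta$ is small, the upper bound tends to zero. If $\gamma<e/(2\pi)$, the term $C\log d$ in Proposition 1 is negligible, and letting $\eta\to0$ gives the stated exponent.

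**Remark.** Neither $\Lambda$ nor the threshold depends on $s$. Since $\Lambda(a)\to\infty$ as $a\to0$, any bound with $\log A_d=o(d)$ costs a sample size factor that grows faster than every exponential in $d$.

## 5. An alternative theorem for constants.

We return to a fixed dimension. No bound on the norm is assumed here, and asymptotic unbiasedness is considered one point at a time.

**Theorem 4.** (i) *If $d\le2$, there is an efficient delta sequence for which $E\hat f_n\to f$ uniformly, for every continuous density $f$ on $\mathbb T^d$.*

(ii) *Let $d\ge3$ and let $\{\delta_n\}$ be efficient. Then for almost every $x$ there is a positive continuous density, depending on $x$, such that along a subsequence*
$$|E\hat f_n(x)|\to\infty,\qquad\operatorname{Var}\hat f_n(x)\to0.$$
*There is also a density $f$ for which $E\int|\hat f_n-f|$ is unbounded.*

Let $h$ be the minimizer in Theorem 1 for $A=\infty$. For (i), use Example (i) with $K=K_*$, which is efficient by (2) and Theorem 1. By (7), $K_*$ is integrable, and its integral is one. Hence $E\hat f_n(x)=\int K_*(y)f(x-hy)\,dy\to f(x)$ uniformly.

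For (ii), efficiency and (4) show that $\{\bar\delta_n\}$ is efficient and that
$$h^d\iint(\delta_n-\bar\delta_n)^2\to0.\tag{17}$$
Equality therefore holds throughout (6), for every subsequential limit considered there. This forces $\beta=1$ and $v=V(\infty)$. The weak limit $K$ is then feasible with $\|K\|_2^2\le V(\infty)$, so $K=K_*$ by (3). Since the norms converge as well, $K_n\to K_*$ in $L^2$.

Let $K_{n,x}(y)=h^d\delta_n(x,x-hy)$ on the centered cube of side $1/h$, and let it vanish elsewhere. The left side of (17) equals $\int\|K_{n,x}-K_n\|_2^2\,dx$. Along one subsequence, therefore, $K_{n,x}\to K_*$ in $L^2$ for almost every $x$. For such $x$ and every $S$,
$$\liminf\int|\delta_n(x,t)|\,dt\ge I(S).$$
By (8), these integrals tend to infinity along the subsequence.

As in [10], the Banach–Steinhaus theorem gives a continuous $g$ for which $\int\delta_n(x,t)g(t)\,dt$ is unbounded along this subsequence. Since $g$ is a linear combination of two positive continuous densities, one of these, say $f$, has the same property. Moreover
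$$\operatorname{Var}\hat f_n(x)\le\|f\|_\infty\frac{\|K_{n,x}\|_2^2}{nh^d}\to0.$$

Finally, Fatou's lemma gives $\iint|\delta_n|\to\infty$ along the subsequence. The integral operators with kernels $\delta_n$ thus have unbounded norms on $L^1$. By the Banach–Steinhaus theorem, $\|E\hat f_n\|_1$ is unbounded for some density, and then so is $E\|\hat f_n-f\|_1$. This completes the proof.

**Remark (i).** For $d\ge3$, Theorems 1 and 2 show that asymptotically unbiased sequences come arbitrarily close to full efficiency. By Theorem 4 none attains it. By Theorem 3, keeping even a fixed fraction of the sample size efficiency as $d\to\infty$ requires a norm of at least $\{(e/(2\pi)-o(1))\log d\}^{d/2}$.

**Remark (ii).** Linearity is essential in Theorem 4, at least when $s>d/2$. Let $f_n^*$ and $g_n$ be the estimators of Example (i) built from $K_*$ and $K_0$, with the same $h$. Let $\tilde f_n$ be $f_n^*$ clipped to the interval $g_n\pm1/\log n$. Like $g_n$, it is asymptotically unbiased for every continuous density.

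For $W=f_n^*-g_n$ we have, uniformly on $\Theta$,
$$\|EW\|_2^2\le Ch^{2s},\qquad\|EW\|_\infty^2\le Ch^{2s-d},\qquad E(W-EW)^4\le C(nh^d)^{-2}.$$
Consequently
$$E\|\tilde f_n-f_n^*\|_2^2\le(\log n)^2\,E\!\int W^4\le C(\log n)^2h^{4s-d}=o(h^{2s}).$$
Thus the maximal risk of the nonlinear estimator $\tilde f_n$ is asymptotic to $r_n(\infty)$.
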